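\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\So}{\widetilde{\Sigma}_{o}}
\newcommand{\Sf}{\widetilde{\Sigma}_{f_i}}
\newcommand{\sig}{\mathcal{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\smallskip\textit{#1}\ }

\begin{document}

\title{Diagnosability of Fuzzy Discrete Event Systems\\ with Infinitely Many Fuzzy States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Qiu, Xing and Fan characterized the diagnosability of max--min {\it fuzzy discrete event systems} (FDESs) by the absence of indeterminate cycles. Their criterion needs a finite set of fuzzy states, and it fails for max--product systems. We extend it to every t-norm, and more generally to every commutative semiring of grades in which $1\vee x=1$. Events are enabled by Boolean combinations of tests on the current fuzzy state. A test {\it settles} if its value is eventually constant along every nonincreasing sequence of vectors over the grades generated by the data. Our results are as follows. (1) If all tests settle, diagnosability is equivalent to the absence of indeterminate cycles in a finite verifier, with no assumption on liveness or unobservable loops. (2) This hypothesis is exact. For a fixed finitely generated algebra of grades and a fixed finite set of tests, diagnosability is decidable in polynomial time if all tests are constant, PSPACE-complete if all settle and one is not constant, and undecidable otherwise. (3) For max--product systems whose rational grades and linear tests are part of the input, settling is decidable in polynomial space, and diagnosability under settling tests is PSPACE-complete. Three examples illustrate the results.
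\end{abstract}

\section{Introduction}

A {\it discrete event system} (DES) is diagnosable if every failure can be inferred from the observed events after a bounded delay. Sampath {\it et al.} \cite{sampath} showed that, for finite automata, this property is governed by the indeterminate cycles of a diagnoser. To model vague conditions such as the health of a patient, Lin and Ying \cite{linying} introduced {\it fuzzy discrete event systems} (FDESs). A state of an FDES is a vector of membership grades, and an event acts on it as a matrix.

Liu, Qiu, Xing and Fan \cite{source} defined diagnosability for FDESs with fuzzy observability and fuzzy failures. Their main theorem concerns live max--min systems without unbounded unobservable runs. It says that such a system is $F_i$-diagnosable exactly when none of its diagnosers has an $F_i$-indeterminate cycle. Later work treated degrees of diagnosability, other tests, safe diagnosability and predictability \cite{kilic,liuqiu,luo,liusafe,benm}. For finite automata, diagnosers can be replaced by verifiers of polynomial size \cite{jiang,yoo}, and the two standing assumptions can be removed \cite{cassez,zhanggiua}; see also \cite{zhang26}.

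The diagnoser and verifier methods depend on a finite state set. Max--min composition creates no new grades, so it supplies one. The max--product composition of \cite{linying} generally does not, and Qiu \cite[Remark 2]{qiu} gave this as a reason to prefer max--min models. A max--product system may never revisit a fuzzy state. It then has no cycles at all, whether or not it is diagnosable. We know of no earlier decision procedure for the diagnosability of such systems when the enabled events depend on the fuzzy state. The max-plus automata studied in \cite{zhangraisch} are a different model, in which the weights represent time.

In this paper we determine how far the cycle criterion extends. The answer depends on one property of the tests that enable events, which we call {\it settling}. If all tests settle, the criterion holds on a finite quotient of the system (Theorem 1). This covers all systems of \cite{source}. It also covers, for every t-norm, all systems whose events are enabled by Boolean combinations of monotone tests. Conversely, any one test that does not settle suffices to build systems for which no finite automaton describes the traces, and makes diagnosability undecidable (Theorem 2). This yields a classification of the complexity for every fixed choice of grades and tests (Theorem 3). For max--product systems with rational data and settling linear tests, we construct the quotient explicitly (Theorem 4).

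Several tools are borrowed. The verifier and its pumping argument come from \cite{jiang,yoo,cassez,zhanggiua}. Truncating exponents by Dickson's lemma is the method by which Kirsten \cite{kirsten} proved that weighted automata over zero-sum-free commutative semirings have regular supports. His theorem already gives a finite automaton for the traces when every event is always enabled. Related finite quotients appear in Blok and van Alten \cite{blok}. Our analysis of tests uses difference-hierarchy and ideal-decomposition arguments familiar from well-quasi-orders; see \cite{fgl} for the latter. Counter machines have been simulated with minimum and addition before, for instance in \cite{almagor}. The new points are the criterion under arbitrary settling tests, the simulation from an {\it arbitrary} non-settling test over an {\it arbitrary} algebra of grades, the resulting classification, and the effective treatment of linear tests.

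Sections II and III give the model and the definition of diagnosability. Section IV proves the necessary and sufficient condition. Section V shows that its hypothesis cannot be weakened and determines the complexity. Section VI contains examples, and Section VII concludes.

\section{Preliminaries}

This section describes the grades, the tests and the automata built from them.

\head{Definition 1:} A {\it grade algebra} is a commutative semiring $(M,\vee,\otimes,0,1)$ with $0\ne1$ in which $1\vee x=1$ for every $x$.

The sum $\vee$ is then idempotent. We write $x\le y$ when $x\vee y=y$. Both operations are monotone, $x\vee y$ is the least upper bound of $x$ and $y$, and $x\otimes y\le x$. The main example is $[0,1]$ with $\max$ and any t-norm, continuous or not. Bounded distributive lattices and the commutative residuated lattices of fuzzy logic are further examples.

A system mentions only finitely many grades $v_1,\dots,v_d$. We therefore assume that $M$ is {\it generated} by these grades. Every element of $M$ is then a finite join of monomials
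\[
v^e=v_1^{e_1}\otimes\dots\otimes v_d^{e_d},\qquad e\in\NN^d,
\]
where the empty join is $0$. With coordinatewise operations, $M^r$ is again a finitely generated grade algebra. It is generated by the vectors that have one coordinate in $\{1,v_1,\dots,v_d\}$ and all other coordinates $0$.

\head{Definition 2:} A {\it test} is a subset $E\subseteq M^r$, where $r\ge1$. It is {\it constant} if it is empty or equals $M^r$. It {\it settles} if every sequence $x_0\ge x_1\ge\cdots$ in $M^r$ lies eventually in $E$ or eventually outside $E$. A {\it signature} $\sig$ consists of $M$, its generators and a finite set of tests.

Upward-closed tests settle, and so do their finite Boolean combinations. If $M$ is finite, every test settles.

\head{Definition 3:} An {\it $\sig$-automaton} with $n$ crisp states is a system $G=(Q,\Sigma,\delta,q_0)$, where $Q=M^n$, $q_0\ne0$ and $\Sigma$ is a finite set of events. Each event $a$ carries a matrix $[a_{jk}]\in M^{n\times n}$ and a {\it guard}. The guard is a Boolean formula in atoms $(q_{j_1},\dots,q_{j_r})\in E$, with $E$ a test of $\sig$. The transition $\delta(q,a)$ is defined exactly when $q$ satisfies the guard, and then
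\begin{equation}
\delta(q,a)=q\odot a,\qquad (q\odot a)_k=\bigvee_{j=1}^n q_j\otimes a_{jk}.
\end{equation}

As in \cite{qiu}, the fuzzy language $\mathcal L$ assigns to a string $s$ the join of the coordinates of $\delta(q_0,s)$. We put $\mathcal L(s)=0$ if that state is undefined. The set of {\it traces},
\[
K=\{s\in\Sigma^*:\mathcal L(s)\ne0\},
\]
is prefix-closed. When an $\sig$-automaton is the input of an algorithm, its entries are written as expressions in $0$, $1$ and the generators.

\head{Remark 1:} The automata of \cite{source} have $\otimes=\min$ and an arbitrary partial transition function. In that case $M$ is finite. Taking $\{q:\delta(q,a)\text{ is defined}\}$ as the test for $a$ presents each of them as an $\sig$-automaton whose tests all settle.

\section{Defining Diagnosability and Its Delay}

We use the definition of \cite{source} without change. Each event $a$ has a degree of observability $\So(a)\in[0,1]$. For each failure type $f_i$, it also has a degree of failure $\Sf(a)\in[0,1-\So(a)]$. These degrees are rational in algorithmic statements. Put $\Sigma_{fail_i}=\{a:\Sf(a)>0\}$, and fix $i$ and $\sigma\in\Sigma_{fail_i}$.

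An event $a$ is {\it visible} if $\So(a)>\So(\sigma)$ or if $\So(a)$ is the largest degree of observability in $\Sigma$. It is {\it faulty} if $\Sf(a)\ge\Sf(\sigma)$. The projection $P_\sigma$ erases the events that are not visible. Let $\Psi_\sigma$ be the set of traces that end in a faulty event. A trace $u$ is {\it ambiguous} if $P_\sigma(u)=P_\sigma(\omega)$ for some trace $\omega$ that contains no faulty event.

\head{Definition 4:} For $s\in\Psi_\sigma$, let $\Delta_\sigma(s)$ be the least $k\in\NN$ such that no trace $st$ with $\|t\|\ge k$ is ambiguous. Put $\Delta_\sigma(s)=\infty$ if there is no such $k$. The {\it delay} is
\[
\Delta_\sigma=\sup\{\Delta_\sigma(s):s\in\Psi_\sigma\},\qquad \sup\emptyset=0.
\]
The language $\mathcal L$ is {\it $F_i$-diagnosable with respect to $\sigma$} if $\Delta_\sigma<\infty$. It is {\it $F_i$-diagnosable} if this holds for every $\sigma\in\Sigma_{fail_i}$.

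This restates \cite[Definition 4]{source}, where the failure degree of a string is the maximum over its events. The theorem of \cite{source} is proved under two assumptions.

({\it A1}): Every trace has a proper extension in $K$.

({\it A2}): For each $\sigma$, no state reached by a trace starts arbitrarily long continuations consisting of events erased by $P_\sigma$.

Our criterion uses neither assumption. The automata in our hardness proofs satisfy both.

\section{Necessary and Sufficient Condition of Diagnosability}

We first construct a verifier from a finite quotient of the grades. We then establish the properties which show when such a quotient exists, and finally state the criterion.

\subsection{Construction of the Verifiers}

A {\it finite model} of $G$ is a finite automaton whose language is $K$. It may be nondeterministic, it may have several initial states, and all its states are accepting.

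\head{Definition 5:} A congruence $\equiv$ of $M$ is {\it adapted} to $\sig$ if $\{0\}$ is a class and membership of a vector in each test depends only on the classes of its coordinates.

Suppose that an adapted congruence has $\mu<\infty$ classes, and let $\overline M$ be the quotient algebra. Define an automaton $\overline G$ as follows. Its states are the nonzero vectors of $\overline M^{\,n}$, and its initial state is $\overline q_0$. It moves from $\overline q$ to $\overline q\odot\overline a$ on $a$ whenever the guard of $a$ holds and the result is nonzero. By induction on $\|s\|$, it can read $s$ exactly when $s\in K$, and it then reaches the class of $\delta(q_0,s)$. Thus $\overline G$ is a deterministic finite model with fewer than $\mu^n$ states.

\head{Definition 6:} The {\it verifier} of a finite model $H$ with respect to $\sigma$ has vertices $(x,y,\ell)$, where $x$ and $y$ are states of $H$ and $\ell\in\{N,F_i\}$. A vertex is initial if $x$ and $y$ are initial and $\ell=N$. There are three kinds of moves.
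\begin{enumerate}
\item In a {\it left move}, $x$ takes a transition on an event that is not visible. The label becomes $F_i$ if the event is faulty.
\item In a {\it right move}, $y$ takes a transition on an event that is neither visible nor faulty.
\item In a {\it joint move}, $x$ and $y$ take transitions on the same visible event, which is not faulty.
\end{enumerate}
Everything not mentioned stays unchanged. An {\it $F_i$-indeterminate cycle} is a reachable closed walk with label $F_i$ that contains a left move or a joint move.

\subsection{Some Properties of Grades, Tests and Verifiers}

Properties 1--4 hold for any finitely generated grade algebra $M$, so they also apply with $M^r$ in place of $M$. We write $\dn\theta=\{x:x\le\theta\}$, and $e\wedge\kappa$ for the vector with coordinates $\min(e_j,\kappa)$.

We use two classical results. By Dickson's lemma \cite{dickson}, an upward-closed subset of $\NN^d$ has finitely many minimal elements. In particular, every ascending chain of such subsets stabilizes. By Maclagan's theorem \cite{maclagan}, every infinite family of upward-closed subsets of $\NN^d$ has two members of which one contains the other.

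\head{Property 1:} (a) Given finitely many $\theta\in M$, there is $\kappa\in\NN$ such that, for each of them and every $e\in\NN^d$,
\begin{equation}\label{eq:trunc}
v^e\le\theta\iff v^{e\wedge\kappa}\le\theta .
\end{equation}
(b) Every upward-closed subset of $M$ is the complement of a finite union of sets $\dn\theta$. There is no infinite strictly decreasing chain of upward-closed subsets of $M$.

\begin{IEEEproof}
(a) Each set $\{e:v^e\le\theta\}$ is upward closed in $\NN^d$. Take $\kappa$ at least as large as every coordinate of the minimal elements of these sets.

(b) Let $x_0,x_1,\dots$ be a sequence in $M$. Write $x_j$ as a join of monomials, and let $U_j$ be the upward closure of their exponents. The two results above and Ramsey's theorem give $j<k$ with $U_j\supseteq U_k$. Each monomial of $x_k$ then lies below a monomial of $x_j$, so $x_j\ge x_k$.

Consequently $M$ has no infinite antichain and no infinite strictly increasing chain. A downward-closed set therefore has finitely many maximal elements, and each of its elements lies below one of them. This proves the first claim.

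Suppose that $B_0\supsetneq B_1\supsetneq\cdots$ are upward closed. Choose $x_j\in B_j\setminus B_{j+1}$, and take $j<k$ with $x_j\ge x_k$. Since $x_k\in B_{j+1}$, we get $x_j\in B_{j+1}$, a contradiction.
\end{IEEEproof}

\head{Property 2:} For every finite $\Theta\subseteq M$, there is a congruence with finitely many classes such that each $\dn\theta$, $\theta\in\Theta$, is a union of classes.

\begin{IEEEproof}
Put $x\equiv y$ if
\begin{equation}\label{eq:cong}
x\otimes z\le\theta\iff y\otimes z\le\theta\qquad\text{for all }z\in M,\ \theta\in\Theta .
\end{equation}
Taking $z=1$ shows that $\dn\theta$ is a union of classes. Associativity gives compatibility with $\otimes$. Compatibility with $\vee$ holds because $(x\vee x')\otimes z\le\theta$ exactly when $x\otimes z\le\theta$ and $x'\otimes z\le\theta$.

Choose $\kappa$ for $\Theta$ by Property 1(a). For $e,g\in\NN^d$ we have $(e+g)\wedge\kappa=((e\wedge\kappa)+g)\wedge\kappa$. Hence (\ref{eq:cong}) holds for $x=v^e$ and $y=v^{e\wedge\kappa}$ whenever $z$ is a monomial. It then holds for every $z$, since $z$ is a join of monomials. Every element is thus congruent to a join of monomials with exponents in the finite set $\{0,\dots,\kappa\}^d$.
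\end{IEEEproof}

Call a subset of $M$ {\it elementary} if it is a finite Boolean combination of sets $\dn\theta$. By Property 1(b), upward-closed sets are elementary.

\head{Property 3:} A set $E\subseteq M$ settles if and only if it is elementary.

\begin{IEEEproof}
{\it Sufficiency:} A nonincreasing sequence that enters $\dn\theta$ stays there. So each $\dn\theta$ settles, and so does each elementary set.

{\it Necessity:} Suppose that $E$ is not elementary. By Property 1(b), there is a minimal upward-closed set $B$ for which $E\cap B$ is not elementary. Clearly $B\ne\emptyset$. We claim that
\begin{equation}\label{eq:osc}
\text{for every }p\in B,\text{ the set }B\cap\dn p\text{ meets both }E\text{ and }M\setminus E.
\end{equation}
Indeed, $B\setminus\dn p$ is upward closed and smaller than $B$, so its intersection with $E$ is elementary. If (\ref{eq:osc}) failed at $p$, then $E\cap B\cap\dn p$ would be empty or equal to $B\cap\dn p$, and hence elementary as well. This would make $E\cap B$ elementary.

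Repeated use of (\ref{eq:osc}) gives a nonincreasing sequence whose terms lie alternately in $E$ and outside $E$.
\end{IEEEproof}

The next property is the key to the converse. It shows that a test that does not settle can measure arbitrarily long finite times, using only operations that event matrices can perform.

\head{Property 4:} Suppose that $E\subseteq M$ does not settle. Then there are $m_1,\dots,m_J,b_1,\dots,b_J\in M$ for which the following holds. Put
\begin{align}
z_k&=\bigvee_{l=1}^J m_l\otimes b_l^k,\label{eq:z}\\
T(y)&=\min\{k\in\NN:\text{exactly one of }z_k\text{ and }z_k\vee y\text{ is in }E\},\label{eq:T}
\end{align}
with $\min\emptyset=\infty$. Then $T$ takes arbitrarily large finite values on $M$.

\begin{IEEEproof}
Let $B$ be the minimal set from the preceding proof, and write
\[
B=\{x:x\not\le\theta_l\text{ for }l=1,\dots,J\}.
\]
By (\ref{eq:osc}) we have $0\notin B$, so $J\ge1$. Choose $\kappa$ for $\theta_1,\dots,\theta_J$ by Property 1(a). For $g\in\{0,\dots,\kappa\}^d$, let $\hat g$ be the $0/1$ vector that marks the coordinates of $g$ equal to $\kappa$. Consider the finitely many tuples $\gamma=(g_1,\dots,g_J)$ of such vectors with $v^{g_l}\not\le\theta_l$ for all $l$. For each of them, put
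\[
z_k^\gamma=\bigvee_{l=1}^J v^{g_l+k\hat g_l},\qquad B^\gamma=\{x:x\ge z^\gamma_k\text{ for some }k\}.
\]
Since $(g_l+k\hat g_l)\wedge\kappa=g_l$, equation (\ref{eq:trunc}) gives $z_k^\gamma\in B$. Thus $B^\gamma\subseteq B$.

Conversely, let $x\in B$ and write it as a join of monomials. For each $l$, one of these monomials, say $v^{e_l}$, is not below $\theta_l$. Put $g_l=e_l\wedge\kappa$. By (\ref{eq:trunc}), the resulting tuple $\gamma$ is among those considered. For large $k$ we have $e_l\le g_l+k\hat g_l$ for all $l$, and so $x\ge z_k^\gamma$.

Therefore $B$ is the union of the finitely many upward-closed sets $B^\gamma$. For some $\gamma$, the set $E\cap B^\gamma$ is not elementary, and minimality gives $B^\gamma=B$. Take $m_l=v^{g_l}$ and $b_l=v^{\hat g_l}$ for this $\gamma$. The sequence $z_k$ is nonincreasing and lies in $B$, and each element of $B$ is above all but finitely many of its terms.

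Replacing $E$ by its complement changes neither $T$ nor (\ref{eq:osc}). So we may assume that $z_k\in E$ for infinitely many $k$. Given $k_0$, use (\ref{eq:osc}) to choose $y\in B\setminus E$ with $y\le z_{k_0}$. For $k\le k_0$ we have $z_k\vee y=z_k$, so $T(y)>k_0$. For a large $k$ with $z_k\in E$ we have $z_k\vee y=y\notin E$, so $T(y)<\infty$.
\end{IEEEproof}

The last property is the standard verifier argument, in the form that we need.

\head{Property 5:} Suppose that $G$ has a finite model with $h$ states. If its verifier has an $F_i$-indeterminate cycle, then $\Delta_\sigma(s)=\infty$ for some $s\in\Psi_\sigma$. Otherwise $\Delta_\sigma\le h^2$.

\begin{IEEEproof}
Take a path from an initial vertex to an indeterminate cycle. Let the two components read $u,u'$ along the path and $w,w'$ along the cycle. Then $w$ is nonempty, and $u$ has a prefix $s\in\Psi_\sigma$. For every $k$, the strings $uw^k$ and $u'(w')^k$ are traces with the same projection, and the second has no faulty event. Hence $\Delta_\sigma(s)=\infty$.

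Now suppose that $s\in\Psi_\sigma$, $\|t\|\ge h^2$, and $st$ is ambiguous with witness $\omega$. The visible events of $st$ occur in $\omega$, so they are not faulty. Runs of the model on $st$ and $\omega$ can therefore be interleaved into a path of the verifier. Consider the vertices entered when the first component reads the last event of $s$ and the events of $t$. They form a list of length greater than $h^2$, and all have label $F_i$. Two of them coincide, and the walk between them is an indeterminate cycle.
\end{IEEEproof}

\subsection{Necessary and Sufficient Condition}

\head{Theorem 1:} Suppose that every test of $\sig$ settles. Then there is an adapted congruence with a finite number $\mu$ of classes. For every $\sig$-automaton $G$ with $n$ crisp states and every $\sigma\in\Sigma_{fail_i}$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal L$ is $F_i$-diagnosable with respect to $\sigma$.
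\item[(b)] $\Delta_\sigma(s)<\infty$ for every $s\in\Psi_\sigma$.
\item[(c)] The verifier of $\overline G$ with respect to $\sigma$ has no $F_i$-indeterminate cycle.
\item[(d)] $\Delta_\sigma\le\mu^{2n}$.
\end{enumerate}
In particular, $\mathcal L$ is $F_i$-diagnosable if and only if (c) holds for every $\sigma\in\Sigma_{fail_i}$.

\begin{IEEEproof}
By Property 3, applied to $M^r$, each test is a finite Boolean combination of conditions $x_j\le\theta$ with $\theta\in M$. Let $\Theta$ consist of $0$ and all these thresholds. The congruence given by Property 2 is adapted, so $\overline G$ is a finite model with fewer than $\mu^n$ states. The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate. Property 5 gives (b)$\Rightarrow$(c)$\Rightarrow$(d).
\end{IEEEproof}

\head{Remark 2:} Under (A2), condition (c) can also be read on the diagnoser of \cite{source}, built from $\overline G$ instead of $G$. An indeterminate cycle of the verifier must then contain a joint move. Start the cycle just after that move and repeat it. The diagnoser is finite, so its states along the resulting observation are eventually periodic. The two components follow the periodic part, one with the label $F_i$ and one without it, and this is an indeterminate cycle of the diagnoser. Conversely, repeating an indeterminate cycle of the diagnoser gives arbitrarily long ambiguous continuations of a failure. For max--min systems, equality is an adapted congruence, and we recover \cite[Theorems 1 and 2]{source}.

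\head{Remark 3:} Settling is a mild requirement. Let $M\subseteq[0,1]$ be generated under $\max$ and a t-norm, and let $\varphi:[0,1]^r\to\mathbb R$ be continuous. Then the test $\varphi(x)\ge\lambda$ settles for all but countably many $\lambda$. Indeed, the limit of a nonincreasing sequence in $M$ is the infimum of an upward-closed subset of $M$. By Property 1(b), there are only countably many such subsets. The limits of nonincreasing sequences in $M^r$ thus form a countable set. The test settles whenever $\lambda$ is not a value of $\varphi$ on that set.

\section{Scope and Complexity of the Condition}

We now show that Theorem 1 covers every signature for which diagnosability is decidable. We then determine the cost of verification.

\subsection{Programs as Fuzzy Automata}

Suppose that $\sig$ has a nonconstant test $E\subseteq M^r$. Fix $p^1\in E$ and $p^0\in M^r\setminus E$.

A {\it program} has finitely many locations, one initial and one {\it marked}. It also has finitely many registers with values in $M^r$ and specified initial values. Each of its finitely many instructions leads from a location to a location. An instruction is enabled by a Boolean formula in atoms $R\in E$, where $R$ is a register. It performs simultaneous assignments of the form
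\begin{equation}\label{eq:assign}
R\leftarrow p\vee\bigvee_{R'}p_{R'}\otimes R',\qquad p,\ p_{R'}\in M^r .
\end{equation}
Several instructions may be enabled at once. A register that holds only $p^0$ or $p^1$ serves as a {\it bit}, read by the atom $R\in E$.

\head{Property 6:} From a program one can construct an $\sig$-automaton with the following features.
\begin{enumerate}
\item It satisfies (A1) and (A2). One event $\tau$ has observability $0$ and failure degree $1$. All other events have observability $1$ and failure degree $0$.
\item Its number of crisp states is linear in the number of locations and registers.
\item The values $\Delta_\tau(s)$, $s\in\Psi_\tau$, are exactly the values $1+\operatorname{len}(\xi)$, where $\xi$ ranges over the reachable configurations at the marked location. Here $\operatorname{len}(\xi)$ is the supremum of the lengths of computations from $\xi$.
\end{enumerate}
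If the constants of the program come from a fixed finite set, the construction takes polynomial time.

\begin{IEEEproof}
Encode the location by one bit per location, and represent each register by $r$ crisp states. Add a crisp state whose grade is always $1$. It supplies the constants in (\ref{eq:assign}) and keeps the fuzzy state nonzero. Each instruction is now an event with a matrix and a guard.

Add a bit $\Phi$, initially false, which the instructions neither read nor change. Add three events. The event $\tau$ is enabled at the marked location when $\Phi$ is false, and its only effect is to make $\Phi$ true. The events $\mathit{ok}$ and $\mathit{alarm}$ change nothing. They are enabled when $\Phi$ is false and true, respectively. One of these two is always enabled, and $\tau$ occurs at most once. This gives (A1) and (A2).

Consider a trace $u\tau t$. If $t$ contains $\mathit{alarm}$, then every trace with the same projection contains $\mathit{alarm}$, and hence contains $\tau$. Otherwise $t$ is a computation of the program, and $ut$ is a trace without $\tau$ that has the same projection. So the ambiguous continuations of $u\tau$ are exactly the computations from the configuration reached by $u$.
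\end{IEEEproof}

\subsection{Tests That Do Not Settle}

Let $W_0,W_1,\dots$ be a standard enumeration of the recursively enumerable subsets of $\NN$. The set $\{\nu:W_\nu\text{ is finite}\}$ is $\Sigma^0_2$-complete \cite{soare}. Counter machines, with increments, decrements and zero tests, simulate Turing machines effectively \cite{minsky}. So from $\nu$ one can compute a counter machine $C_\nu$ that starts with all counters zero and lists $W_\nu$ in the following sense. The values of its first counter at the visits to a distinguished state are exactly the elements of $W_\nu$.

\head{Theorem 2:} Suppose that some test of $\sig$ does not settle. Then the following hold, even for $\sig$-automata that satisfy (A1) and (A2) and have crisp observability and a single failure event $\tau$.
\begin{enumerate}
\item[(a)] Some automaton has $\Delta_\tau(s)<\infty$ for all $s\in\Psi_\tau$, but is not diagnosable. It has no finite model.
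\item[(b)] Diagnosability is $\Sigma^0_2$-hard. In particular, neither diagnosability nor its negation is recursively enumerable.
\item[(c)] No computable function of the input bounds the delay of all diagnosable automata.
\end{enumerate}

\begin{IEEEproof}
Let $E\subseteq M^r$ be a test that does not settle. It is not constant. Take $m_l$, $b_l$, $z_k$ and $T$ from Property 4, applied to $M^r$. We construct a program that simulates $C_\nu$, in four steps.

(1) {\it Choosing a bound.} The program starts with registers $X=1$ and $Y=0$. At the initial location, it may repeatedly execute $X\leftarrow1$, $Y\leftarrow Y\vee X$, or $X\leftarrow v\otimes X$ for a generator $v$ of $M^r$. It may leave this location at any time, and afterwards it never changes $Y$. The final value $y$ of $Y$ can be any element of $M^r$.

(2) {\it Clocks.} A clock consists of registers $R_1,\dots,R_J,Z,Z'$. It is at {\it position} $k$ if
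\[
R_l=m_l\otimes b_l^k\quad(1\le l\le J),\qquad Z=z_k,\qquad Z'=z_k\vee y .
\]
A {\it reset} assigns the values of position $0$. A {\it tick} is the simultaneous assignment
\[
R_l\leftarrow b_l\otimes R_l,\qquad Z\leftarrow\bigvee_l b_l\otimes R_l,\qquad Z'\leftarrow Y\vee\bigvee_l b_l\otimes R_l,
\]
which advances the position by one. Both operations have the form (\ref{eq:assign}). The clock {\it rings} if exactly one of $Z$ and $Z'$ is in $E$. Every tick is guarded by the condition that its clock does not ring.

The program has one clock for each counter of $C_\nu$, and one auxiliary clock. It resets each clock and ticks it until it rings. If $T(y)=\infty$, this initialization never ends, and the marked location is never reached. Otherwise, write $T=T(y)$. From now on, every position lies in $\{0,\dots,T\}$, and a clock rings exactly at position $T$.

(3) {\it Counters.} Position $k$ represents the counter value $T-k$. Thus all counters are initially zero, a zero test checks for ringing, and a decrement is a tick.

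For an increment, use the operation that resets the clock if it rings and ticks it otherwise. This operation adds $1$ to the position modulo $T+1$. Perform it exactly $T$ times, counting by running the auxiliary clock from a reset until it rings. The net effect is to subtract $1$ modulo $T+1$. If the counter's clock now rings, its old position was $0$, so the counter has overflowed, and the program blocks. Otherwise the counter has increased by one.

The program therefore simulates $C_\nu$ exactly while all counters are at most $T$, and it blocks at the first overflow.

(4) {\it The marked location.} Whenever the simulated machine is in its distinguished state, the program may jump to the marked location. The only instruction there is a loop that ticks the clock of the first counter.

For a reachable configuration $\xi$ at the marked location, $\operatorname{len}(\xi)$ is the value of the first counter, so it belongs to $W_\nu$. Every element of $W_\nu$ arises in this way. Indeed, a finite computation of $C_\nu$ has bounded counters, and $T(y)$ takes arbitrarily large finite values. Property 6 now gives an automaton $G_\nu$, computable from $\nu$, with
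\begin{equation}\label{eq:delays}
\{\Delta_\tau(s):s\in\Psi_\tau\}=\{1+k:k\in W_\nu\}.
\end{equation}

So $G_\nu$ is diagnosable exactly when $W_\nu$ is finite, which proves (b). For (a), take $W_\nu=\NN$. By Property 5, this automaton has no finite model. For (c), given a Turing machine, let $W_\nu$ contain just its running time on the empty input, and be empty if it does not halt. Then $G_\nu$ is diagnosable. By (\ref{eq:delays}), a computable bound on its delay would decide the halting problem.
\end{IEEEproof}

\subsection{Classification of Signatures}

The {\it worst-case delay} is the largest finite value of $\Delta_\sigma$ among $\sig$-automata with $n$ crisp states.

\head{Theorem 3:} Fix a signature $\sig$, and consider the problem of deciding whether a given $\sig$-automaton is $F_i$-diagnosable.
\begin{enumerate}
\item[(a)] If all tests are constant, the problem is decidable in polynomial time, and the worst-case delay is $\Theta(n^2)$.
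\item[(b)] If all tests settle and some test is not constant, the problem is PSPACE-complete, and the worst-case delay is $2^{\Theta(n)}$.
\item[(c)] If some test does not settle, the problem is undecidable.
\end{enumerate}

\begin{IEEEproof}
In cases (a) and (b), the operation tables of $\overline M$ and the tests on $\overline M$ are fixed finite data.

(a) Use the congruence (\ref{eq:cong}) with $\Theta=\{0\}$, and delete the events whose guards are false. Form an automaton whose states are the pairs $(j,x)$, where $1\le j\le n$ and $x\in\overline M\setminus\{0\}$. Its initial states are the pairs $(j,\overline{(q_0)_j})$ with $(q_0)_j\neq0$. On $a$, it may move from $(j,x)$ to $(k,x\otimes\overline{a_{jk}})$ whenever the product is nonzero. A join is nonzero exactly when one of its terms is, so this is a finite model with $(\mu-1)n$ states. Property 5 bounds a finite delay by $(\mu-1)^2n^2$. For each $\sigma$, a search of the strongly connected components of the verifier decides diagnosability in polynomial time.

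For the lower bound, use $0/1$ matrices on crisp states $y_0,\dots,y_k,x_1,\dots,x_k$, starting at $y_0$. The transitions are
\[
y_{j-1}\xrightarrow{\alpha}y_j,\qquad y_0\xrightarrow{\tau}x_1,\qquad x_j\xrightarrow{\beta}x_{j+1},\qquad x_k\xrightarrow{\alpha}x_1 .
\]
Only $\alpha$ is visible, and only $\tau$ is faulty. The longest ambiguous continuation of $\tau$ is $(\beta^{k-1}\alpha)^k\beta^{k-1}$, so the delay is $k^2+k$.

(b) A vertex of the verifier of $\overline G$ takes $O(n)$ bits. One can guess $\sigma$, a path and an indeterminate cycle, one move at a time, in polynomial space. Savitch's theorem and closure under complement give membership in PSPACE.

For hardness, fix a linear bounded automaton whose acceptance problem is PSPACE-complete. On a given input, simulate it by a program that stores the tape in bits, and the state and head position in the location. On acceptance, the program enters the marked location, which has an unconditional loop. The automaton given by Property 6 is diagnosable exactly when the input is not accepted.

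Theorem 1 bounds a finite delay by $\mu^{2n}$. For the lower bound, take a program with one location and $k$ bits, all initially false. Its $j$th instruction is enabled when bit $j$ is the first false bit. It makes that bit true and the earlier bits false. The longest computation has length $2^k-1$. Property 6 gives delay $2^k$ with $n=O(k)$.

(c) This is Theorem 2(b).
\end{IEEEproof}

\head{Remark 4:} For max--min and max--product systems without guards, the congruence in (a) has only the classes $\{0\}$ and $M\setminus\{0\}$. The model then has $n$ states, whatever the grades are, and a finite delay is at most $n^2$.

In general, we do not claim that $\overline M$ can be computed from an arbitrary description of the signature; compare the non-effectiveness result of \cite{droste}. The next subsection computes it for max--product systems with linear tests.

\subsection{Max--Product Systems with Linear Tests}

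Here $\otimes$ is multiplication, and the signature is part of the input. The entries are rationals in $[0,1]$, written in binary, and $M$ is generated by them. Each atom has the form
\[
\varphi(q)=c_0+c_1q_1+\dots+c_nq_n\ge0
\]
with integer coefficients, also written in binary. Let $v_1,\dots,v_d$ be the entries in $(0,1)$. If $d=0$, then $M=\{0,1\}$ and every test settles.

\head{Definition 7:} Let $d\ge1$. An atom is {\it degenerate} if there are $p\in M^n$ and indices $j,k\geq1$ with
\[
\varphi(p)=0,\qquad p_j=p_k=0,\qquad c_j>0>c_k .
\]

For example, $q_1\ge q_2$ is degenerate. A threshold on a sum with nonnegative weights is not.

\head{Theorem 4:} For these inputs the following hold.
\begin{enumerate}
\item[(a)] If $d\ge1$, an atom settles if and only if it is not degenerate. This can be decided in polynomial space.
\item[(b)] For inputs whose atoms all settle, $F_i$-diagnosability is PSPACE-complete. A finite delay is at most exponential in a polynomial of the input length.
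\end{enumerate}

\begin{IEEEproof}
Assume first that $d\ge1$. Suppose that $p,j,k$ witness degeneracy. Keep the other coordinates of $p$, and put powers of $v_1$ in positions $j$ and $k$. Alternately decrease these two coordinates far enough to change the sign of $c_jq_j+c_kq_k$. The resulting sequence shows that the atom does not settle.

We prove the remaining assertions in three steps.

(1) {\it Separating scales.} Let $D\ge2$ be the product of the denominators of $v_1,\dots,v_d$. Let $\Lambda\ge1$ be the least positive integer that bounds $\sum_{j\ge1}|c_j|$ for all atoms. Put
\[
C=D^2+\Lambda,\qquad \varepsilon_l=2^{-C^l},\qquad \varepsilon=\varepsilon_{n+1}.
\]
Each $v_j$ is at most $1-1/D$, so a monomial of degree $k$ is at most $2^{-k/D}$. A monomial that is at least $\varepsilon_l$ therefore has degree at most $DC^l$, and it is an integer multiple of $D^{-DC^l}$. Also,
\begin{equation}\label{eq:gap}
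\Lambda\varepsilon_{l+1}\le2^{-D^2C^l}\le D^{-DC^l}.
\end{equation}

Given $q\in M^n$, one of the $n+1$ disjoint intervals $[\varepsilon_{l+1},\varepsilon_l)$, $0\le l\le n$, contains no coordinate of $q$. Take the least such $l$. Let $q^\flat$ be obtained from $q$ by replacing the coordinates below $\varepsilon_l$ by $0$. Then $\varphi(q^\flat)$ is an integer multiple of $D^{-DC^l}$, and $|\varphi(q)-\varphi(q^\flat)|<\Lambda\varepsilon_{l+1}$. By (\ref{eq:gap}),
\begin{equation}\label{eq:sign}
\varphi(q^\flat)\ne0\ \Longrightarrow\ \varphi(q)\text{ and }\varphi(q^\flat)\text{ have the same sign}.
\end{equation}

(2) {\it The congruence.} Put $x\equiv y$ if $x=y$ or if both lie in $(0,\varepsilon)$. This is a congruence for $\max$ and multiplication. It has at most
\begin{equation}\label{eq:classes}
(DC^{n+1}+1)^d+2
\end{equation}
classes, and $\{0\}$ is one of them.

Let $q$ and $q'$ be coordinatewise congruent. They give the same $l$, the same vector $q^\flat$, and the same set of zero coordinates. If $\varphi(q^\flat)\ne0$, then $\varphi(q)$ and $\varphi(q')$ have the same sign by (\ref{eq:sign}). Suppose instead that $\varphi(q^\flat)=0$ and that the atom is not degenerate. The coefficients $c_j$ with $q^\flat_j=0$ are then all nonnegative or all nonpositive. So the sign of
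\[
\varphi(q)=\sum_{j:\,q_j^\flat=0}c_jq_j
\]
depends only on which coordinates of $q$ vanish, and it agrees with the sign of $\varphi(q')$.

A nondegenerate atom thus depends only on the classes of the coordinates. The classes are intervals of $M$, so a nonincreasing sequence in $M$ eventually stays in one class. Hence the atom settles. If no atom is degenerate, the congruence is adapted.

(3) {\it Space.} Represent each nonzero class by an exponent vector, using $v_1^{DC^{n+1}+1}$ for the class below $\varepsilon$. These vectors have polynomially many bits. By repeated squaring, the monomials and $\varepsilon$ have numerators and denominators given by arithmetic circuits of polynomial size. Deciding the sign of an integer given by such a circuit lies in the counting hierarchy, and hence in PSPACE \cite{allender}. We can therefore compare grades, evaluate atoms and perform the operations of $\overline M$ in polynomial space.

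If $p$ witnesses degeneracy, then so does $p^\flat$, by (\ref{eq:sign}). Its nonzero coordinates are at least $\varepsilon_n$. So it suffices to search the vectors of class representatives for a witness. This completes (a).

For (b), the search of the verifier in Theorem 3(b) again uses polynomial space. The delay bound follows from (\ref{eq:classes}) and Property 5. If $d=0$, the same conclusions hold with $\overline M=\{0,1\}$. Hardness follows from Theorem 3(b), applied to $M=\{0,1\}$ and the test $x\ge1$.
\end{IEEEproof}

\head{Remark 5:} Merging small grades is also used for the approximate state reduction of fuzzy automata \cite{nguyen}. The cutoff above is chosen so that every nondegenerate atom, and hence the set of traces, is preserved exactly.

\section{Examples of Diagnosability}

The three examples use max--product composition and one failure type. The first shows why a quotient is needed. The second has a settling guard, and the third has a guard that does not settle.

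\head{Example 1.} A patient is either stable or suffering from a complication. Start from $q_0=[1,0]$. A treatment $\alpha$ and the onset $\tau$ of the complication are given by
\[
\alpha=\begin{bmatrix}0.9&0\\0&0.5\end{bmatrix},\qquad
\tau=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
There are no guards. Let $\So(\alpha)=0.8$, $\So(\tau)=0.3$, $\widetilde\Sigma_{f_1}(\alpha)=0.1$ and $\widetilde\Sigma_{f_1}(\tau)=0.6$.

The traces are $\alpha^k$ and $\alpha^k\tau\alpha^l$, so (A1) and (A2) hold. No trace revisits a fuzzy state. The condition of \cite{source}, applied to the fuzzy states themselves, therefore holds vacuously. Yet $P_\tau(\tau\alpha^k)=P_\tau(\alpha^k)$ for every $k$, so the system is not diagnosable. The two-state model of Remark 4 detects this: its verifier with respect to $\tau$ has an $\alpha$-loop with label $F_1$.

\head{Example 2.} In Example 1, enable $\alpha$ only when $q_1>0$ or $q_2\ge0.2$. Add an unguarded event $\beta=\diag(0,1)$ with $\So(\beta)=0.8$ and $\widetilde\Sigma_{f_1}(\beta)=0.2$. The guard is monotone, so it settles. There are still infinitely many reachable fuzzy states. Merging all grades in $(0,0.2)$ gives an adapted congruence with finitely many classes.

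The event $\beta$ can occur in a trace only after $\tau$, so it reveals the failure. After $\tau$, the event $\alpha$ can occur at most three times, and this bound is attained by $\tau\alpha^3$. Hence $\Delta_\tau=\Delta_\beta=4$. With respect to $\alpha$, every event is faulty and only $\tau$ is erased, so $\Delta_\alpha=1$. The system is therefore $F_1$-diagnosable.

With max--min composition and the same data, $q_2$ never falls below $0.5$ after $\tau$. That system is not diagnosable, so replacing the product by the minimum can change the answer.

\head{Example 3.} Let $q_0=[1,1,1]$, and take the following events.
\[
\begin{array}{c|c|c}
\text{event}&\text{matrix}&\text{guard}\\ \hline
\rho&\diag(1,\frac12,1)&q_3>0\\
\tau&\diag(1,1,0)&q_3>0\\
\alpha&\diag(\frac12,1,1)&q_1\ge q_2\\
\beta&\diag(1,1,1)&q_3=0
\end{array}
\]
The event $\tau$ is the only failure and the only unobservable event. After $\tau$, the grade $q_2$ is constant and positive. So $\alpha$ can occur only finitely often, and then $\beta$ reveals the failure. Thus every $\Delta_\tau(s)$ is finite. However, $\Delta_\tau(\rho^k\tau)=k+2$, so the system is not diagnosable. By Property 5, it has no finite model.

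The responsible test is the comparison $x_1\ge x_2$. By Theorem 2, this test alone makes diagnosability undecidable for max--product systems whose grades are generated by $\frac12$.

\section{Concluding Remarks}

We have extended the indeterminate-cycle criterion from max--min FDESs to systems over any finitely generated grade algebra whose tests settle. No assumption on liveness or unobservable runs is needed. For a fixed signature, settling of all tests is equivalent to the existence of finite models for all its automata, and also to the decidability of diagnosability. For max--product systems with rational data and linear tests, both settling and, when it holds, diagnosability can be checked in polynomial space.

The converse concerns the class of all automata over a signature. An individual automaton with a non-settling test may still have a finite model, and our reduction does not bound the number of crisp states. It would be useful to find the least dimension in which comparison tests cause undecidability. Two further questions are whether Theorem 4 extends to polynomial tests, and whether the classification persists when $\otimes$ is not commutative.

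\begin{thebibliography}{99}

\bibitem{allender} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, ``On the complexity of numerical analysis,'' {\it SIAM J. Comput.}, vol. 38, no. 5, pp. 1987--2006, 2009.

\bibitem{almagor} S. Almagor, M. Cadilhac, F. Mazowiecki, and G. A. P\'erez, ``Weak cost register automata are still powerful,'' arXiv:1804.06336, 2018.

\bibitem{benm} B. Benmessahel, M. Touahria, and F. Nouioua, ``Predictability of fuzzy discrete event systems,'' {\it Discrete Event Dyn. Syst.}, vol. 27, 2017.

\bibitem{blok} W. J. Blok and C. J. van Alten, ``The finite embeddability property for residuated lattices, pocrims and BCK-algebras,'' {\it Algebra Universalis}, vol. 48, pp. 253--271, 2002.

\bibitem{cassez} F. Cassez and S. Tripakis, ``Fault diagnosis with static and dynamic observers,'' {\it Fundam. Inform.}, vol. 88, no. 4, pp. 497--540, 2008.

\bibitem{dickson} L. E. Dickson, ``Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors,'' {\it Amer. J. Math.}, vol. 35, pp. 413--422, 1913.

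\bibitem{droste} M. Droste and W. Kuich, ``Undecidability of the universal support problem for weighted automata over zero-sum-free commutative semirings,'' {\it Theoret. Comput. Sci.}, vol. 1002, art. 114599, 2024.

\bibitem{fgl} A. Finkel and J. Goubault-Larrecq, ``Forward analysis for WSTS, part I: Completions,'' in {\it Proc. STACS}, 2009, pp. 433--444.

\bibitem{jiang} S. Jiang, Z. Huang, V. Chandra, and R. Kumar, ``A polynomial algorithm for testing diagnosability of discrete-event systems,'' {\it IEEE Trans. Automat. Contr.}, vol. 46, no. 8, pp. 1318--1321, 2001.

\bibitem{kilic} E. K{\i}l{\i}\c{c}, ``Diagnosability of fuzzy discrete event systems,'' {\it Inform. Sci.}, vol. 178, no. 3, pp. 858--870, 2008.

\bibitem{kirsten} D. Kirsten, ``The support of a recognizable series over a zero-sum free, commutative semiring is recognizable,'' {\it Acta Cybernet.}, vol. 20, pp. 211--221, 2011.

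\bibitem{linying} F. Lin and H. Ying, ``Modeling and control of fuzzy discrete event systems,'' {\it IEEE Trans. Syst., Man, Cybern. B}, vol. 32, no. 4, pp. 408--415, 2002.

\bibitem{liusafe} F. Liu, ``Safe diagnosability of fuzzy discrete-event systems and a polynomial-time verification,'' {\it IEEE Trans. Fuzzy Syst.}, vol. 23, no. 5, 2015.

\bibitem{liuqiu} F. Liu and D. Qiu, ``Diagnosability of fuzzy discrete-event systems: A fuzzy approach,'' {\it IEEE Trans. Fuzzy Syst.}, vol. 17, no. 2, pp. 372--384, 2009.

\bibitem{source} F. Liu, D. Qiu, H. Xing, and Z. Fan, ``Diagnosability of fuzzy discrete event systems,'' arXiv:cs/0605108, 2006.

\bibitem{luo} M. Luo, Y. Li, F. Sun, and H. Liu, ``A new algorithm for testing diagnosability of fuzzy discrete event systems,'' {\it Inform. Sci.}, vol. 185, pp. 100--113, 2012.

\bibitem{maclagan} D. Maclagan, ``Antichains of monomial ideals are finite,'' {\it Proc. Amer. Math. Soc.}, vol. 129, no. 6, pp. 1609--1615, 2001.

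\bibitem{minsky} M. L. Minsky, {\it Computation: Finite and Infinite Machines}. Englewood Cliffs, NJ: Prentice-Hall, 1967.

\bibitem{nguyen} L. A. Nguyen, S. T. Cao, and S. Stanimirovi\'c, ``Soft state reduction of fuzzy automata over residuated lattices,'' arXiv:2512.06832, 2025.

\bibitem{qiu} D. Qiu, ``Supervisory control of fuzzy discrete event systems: A formal approach,'' {\it IEEE Trans. Syst., Man, Cybern. B}, vol. 35, no. 1, pp. 72--88, 2005; arXiv:cs/0605106.

\bibitem{sampath} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, ``Diagnosability of discrete-event systems,'' {\it IEEE Trans. Automat. Contr.}, vol. 40, no. 9, pp. 1555--1575, 1995.

\bibitem{soare} R. I. Soare, {\it Recursively Enumerable Sets and Degrees}. Berlin: Springer, 1987.

\bibitem{yoo} T.-S. Yoo and S. Lafortune, ``Polynomial-time verification of diagnosability of partially observed discrete-event systems,'' {\it IEEE Trans. Automat. Contr.}, vol. 47, no. 9, pp. 1491--1495, 2002.

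\bibitem{zhang26} K. Zhang, ``A remark on diagnosability verification,'' arXiv:2606.07701, 2026.

\bibitem{zhanggiua} K. Zhang and A. Giua, ``Revisiting delayed strong detectability of discrete-event systems,'' arXiv:1910.13768, 2019.

\bibitem{zhangraisch} K. Zhang and J. Raisch, ``Diagnosability of labeled $\mathfrak{D_p}$ automata,'' arXiv:2109.07125, 2021.

\end{thebibliography}
\end{document}
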